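\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}

\title{Recovering Markov Path Laws from Paired Observations: The Optimal Stability Exponent for Arbitrary H\"older Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the laws of adjacent pairs identify the path law of a Markov chain on a compact Euclidean domain. Yang, Daskalakis and Karniadakis proved that Wasserstein convergence of the pairs implies convergence of the paths, without a rate, if the approximating chains have Lipschitz backward kernels and the limit has Lipschitz forward kernels. We allow each forward and each backward kernel of either chain to have its own H\"older exponent, or no regularity at all. For every such choice, the largest path error compatible with pair error $\eps$ in the Wasserstein-1 metric is $\eps^\gamma$ up to a logarithmic factor, where $\gamma$ is the least value of finitely many explicit linear programs. Chains with three states per time step attain the exponent. Under Lipschitz assumptions $\gamma$ is $1$, $1/2$ or $0$, and we characterize each case. If one chain is Lipschitz in both directions and the other is forward $\alpha$-H\"older, then $\gamma$ is given by a trigonometric formula and is at least $1-\sqrt{1-\alpha}$ for any number of snapshots. We also identify exactly which exponents give convergence with no assumption on the limit, and prove a linear bound in every Wasserstein-$p$ metric on Polish spaces.
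\end{abstract}

\section*{Introduction}

The law of a Markov chain $(X_1,\dots,X_T)$ is determined by the laws of its adjacent pairs. A generative model for particle trajectories can therefore be fitted to pairs of consecutive snapshots, which is a problem of much lower dimension than fitting whole trajectories. Such a fit is never exact, so one needs to know how an error in the pairs affects the path.

In a continuous space the effect can be large. Let $B$ be a fair bit and consider the chain $(B,\eps B,B)$. Its pairs are within $\eps$ of those of $(B,0,B')$, where $B'$ is an independent bit, but the two path laws are far apart. The middle variable carries information at a scale that the Wasserstein distance hardly detects. This example is due to Yang, Daskalakis and Karniadakis~\cite{ydk}, whose Theorem~1 excludes it by regularity assumptions. That theorem concerns Markov laws $P_n$ and $P$ on compact Euclidean domains. If the backward kernels of the $P_n$ and the forward kernels of $P$ are uniformly Lipschitz in the Wasserstein-$p$ metric, then convergence of the pairs implies convergence of the paths. The proof uses the Arzel\`a--Ascoli theorem and states no rate.

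We replace this statement by an inequality with the optimal exponent, for every assignment of H\"older exponents to the kernels. A H\"older kernel can magnify a small separation, and it can magnify it further by acting on only a small part of the mass. The exponent is found by optimizing separation and mass along the chain. The main work is to show that no pair of chains, however complicated, is more unstable than this mechanism predicts.

Several earlier results bound a global discrepancy by local ones. Daskalakis and Pan~\cite{dp} did so for the Hellinger distance on Bayesian networks. Ding, Daskalakis and Feizi~\cite{ddf} treated many other divergences, including Wasserstein distances on finite spaces, with a constant that depends on the smallest gap between states. Birmpa and Hall~\cite{bh} proved an infimal form of subadditivity for integral probability metrics and related divergences. It compares the minimal values of a global and a local objective, and uses Lipschitz kernels in the Wasserstein case.

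The closest results come from adapted optimal transport. Eder~\cite{eder} characterized compactness in the adapted topology by a modulus of continuity of the kernels, and Pammer~\cite{pammer} described that topology on Markov processes. Together these give qualitative convergence when the forward kernels of the $P_n$ are equicontinuous. Blanchet, Larsson, Park and Wiesel~\cite{blpw} bounded the adapted distance in terms of the ordinary one. Their bound has exponent $1/2$ for Lipschitz forward kernels, and gives $\alpha/(1+\alpha)$ for two time steps and $\alpha$-H\"older kernels. One can apply it to each pair and propagate the resulting kernel errors, as in Bartl and Eckstein~\cite[Lemma~2.5]{be}. This uses one direction of time and gives an exponent of at most $1/2$. The results below use both directions, and each exponent comes with a matching example. Our proof borrows randomly shifted grids from work on embeddings of the earth mover's distance~\cite{charikar,it}, and combines them with a separate martingale expansion at every time.

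\section*{Problem Setup}

Let $T\ge3$ and $D=[0,1]^d$. We use the maximum norm on $D$ and its powers, and write $W_p$ for the Wasserstein-$p$ metric. Compact domains of varying dimension with $l_q$ metrics, as in~\cite{ydk}, reduce to this setting by rescaling and adding zero coordinates. For Markov laws $P,Q$ of $(X_1,\dots,X_T)$, the pair error is
\[
\delta_p(P,Q)=\max_{1\le t<T}W_p\big(P^{X_{t:t+1}},Q^{X_{t:t+1}}\big).
\]

We call $2,\dots,T-1$ the interior nodes. A \emph{profile} $a$ assigns two numbers $a_t^-,a_t^+\in[0,1]$ to each interior node. Fix $L\ge3$, and let $\cM(a)$ be the set of Markov laws $P$ on $D^T$ such that, for every interior $t$ and both signs,
\begin{equation}\label{eq:holder}
W_1\big(P^{X_{t\pm1}|X_t=v},P^{X_{t\pm1}|X_t=v'}\big)\le L|v-v'|^{a_t^\pm}
\end{equation}
for all distinct $v,v'$ in a set of full $P^{X_t}$-measure. An exponent $0$ imposes no condition. We assume nothing about densities or supports. For a profile that does not depend on $t$ we write $a=(a^-,a^+)$. The hypotheses of~\cite{ydk} imply $P_n\in\cM(1,0)$ and $P\in\cM(0,1)$ for some $L$.

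Our goal is to determine the modulus
\[
\Omega_{a,b}(\eps)=\sup\{W_1(P,Q):\ P\in\cM(a),\ Q\in\cM(b),\ \delta_1(P,Q)\le\eps\}.
\]
We will use the quantities
\[
A_t^-=\prod_{s=2}^{t}a_s^-,\qquad A_t^+=\prod_{s=t}^{T-1}a_s^+,\qquad
\sigma(a)=\min_{2\le t\le T-1}\max(A_t^-,A_t^+).
\]
A profile is \emph{anchored} if $\sigma(a)>0$. This means that, from each interior node, all the kernels leading to at least one end of the chain have positive exponents. Throughout, $C$ denotes a constant that depends only on $T,d,L$ and the profiles.

\section*{Three-State Model}

The exponent is defined through a simple model. A fair bit is drawn at an interior node $c$ and sent toward both ends. At node $t$, its two values are represented by points at distance about $\eps^{x_t}$. The bit reaches $t$ with probability $\eps^{y_t}$, and otherwise the chain is in a third, distant state. Under $P$ the bit keeps its value. Under $Q$ it is drawn afresh on a set $S$ of edges.

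To write down the constraints, direct every edge of the path $1,\dots,T$ away from $c$. For a directed edge $e=(t,t\pm1)$, put $a_e=a_t^\pm$ and $b_e=b_t^\pm$. A \emph{configuration} for $(a,b)$ consists of an interior node $c$, a nonempty set $S$ of edges, and numbers $x_t,y_t\ge0$ for $1\le t\le T$, with $y_c=0$, such that every directed edge $e=(t,s)$ satisfies
\begin{align}
&x_s\le x_t,\qquad y_s\ge y_t,\label{eq:C1}\\
&x_s+y_s-y_t\ge h_ex_t,\qquad
h_e=\begin{cases}a_e,&e\in S,\\ \max(a_e,b_e),&e\notin S,\end{cases}\label{eq:C2}\\
&x_t+y_s\ge1\quad\text{if }e\in S.\label{eq:C3}
\end{align}
Condition~\eqref{eq:C2} expresses the regularity of the kernels, and~\eqref{eq:C3} says that resampling the bit moves the pair law by at most $\eps$. The distance between the two laws of $(X_1,X_T)$ is then at least of order $\eps^V$, where
\[
V=\max(x_1,x_T)+y_1+y_T
\]
is the \emph{value} of the configuration. Let $\Gamma(a,b)$ be the least value, and set
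\begin{equation}\label{eq:gamma}
\gamma(a,b)=\min\{\Gamma(a,b),\Gamma(b,a)\}.
\end{equation}
For fixed $c$ and $S$ the minimization is a linear program. The choice $x\equiv1$, $y\equiv0$ is always feasible, so the minimum is attained and $0\le\Gamma\le1$.

\section*{Stability Results}

\subsection*{The Optimal Exponent}

Our main result is that the three-state model gives the exponent for all Markov chains.

\begin{theorem}\label{thm:main}
Let $T\ge3$, $d\ge1$, let $a,b$ be any two profiles, and put $\gamma=\gamma(a,b)$. For all $0<\eps\le1/2$,
\[
\tfrac14\,\eps^{\gamma}\ \le\ \Omega_{a,b}(\eps)\ \le\ C\,\eps^{\gamma}\big(\log_2(1/\eps)\big)^{T-1}.
\]
\end{theorem}

In particular, the exponent does not depend on $d$ or $L$. The upper bound is proved in section S2 of the supplementary information and the lower bound in section S3.

\subsection*{Explicit Exponents}

The linear programs can be solved in closed form in the main cases of interest.

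\begin{theorem}\label{thm:explicit}
We have $\gamma(a,b)>0$ if and only if both $a$ and $b$ are anchored. Moreover:
\begin{enumerate}[(a)]
\item Let $a,b$ be anchored and have entries in $\{0,1\}$. If $\max(a_t^\pm,b_t^\pm)=1$ for every interior $t$ and both signs, then $\gamma=1$. Otherwise $\gamma=1/2$.
\item If $a=(0,\alpha)$ and $b=(\beta,0)$ with $0<\alpha,\beta\le1$, then $\gamma=\min(\alpha,\beta)^{T-2}$.
\item If $a=(0,\alpha)$ and $b=(0,\beta)$ with $0<\alpha\le\beta\le1$, then
\[
\gamma=\min\Big\{\frac{\alpha}{1+\alpha},\ \alpha\beta^{T-3}\Big\}.
\]
\item Let $a=(0,\alpha)$ with $0<\alpha<1$, and let $b=(1,1)$. Define $\varphi\in(0,\pi/3)$ by $2\cos\varphi=1+\alpha$, and let $n$ be the least integer with $(2n+1)\varphi>\pi$. Then
\[
\gamma=\begin{cases}
1-2\tan(\varphi/2)\sin\big((T-2)\varphi\big),&T-2<n,\\[2pt]
1-\dfrac{\sin\varphi}{\sin n\varphi},&T-2\ge n.
\end{cases}
\]
In particular, $\gamma\ge1-\sqrt{1-\alpha}$ for every $T$.
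\end{enumerate}
\end{theorem}

The proof is in section S4. Part (b) is the sharp H\"older version of the theorem in~\cite{ydk}. Part (c) shows exactly when the two-step exponent $\alpha/(1+\alpha)$ of~\cite{blpw} governs the whole path.

Part (d) describes a regular target fitted by a model with H\"older forward dynamics. Composing the H\"older bounds suggests the exponent $\alpha^{T-2}$, but the true exponent stops decreasing after $n$ steps. For example, let $\alpha=0.9$ and $T=50$. Using only the backward regularity of the target gives the exponent $0.006$ by (b), and using only its forward regularity gives $0.474$ by (c). Using both gives $0.688$, and this value is the same for all $T\ge7$.

\subsection*{Convergence to an Arbitrary Markov Limit}

For convergence alone, only the approximating chains need regularity.

\begin{theorem}\label{thm:limit}
Let $a$ be a profile and $1\le p<\infty$. The following are equivalent.
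\begin{enumerate}[(i)]
\item The profile $a$ is anchored.
\item Whenever $P_n\in\cM(a)$, $P$ is a Markov law on $D^T$ and $\delta_p(P_n,P)\to0$, we have $W_p(P_n,P)\to0$.
\end{enumerate}
If these hold, every sequence in (ii) satisfies $W_1(P_n,P)\le\Omega_{a,a}(2\eps)$ whenever $\eps>0$ and $\delta_1(P_n,P)\le\eps$.
\end{theorem}

Taking $a=(1,0)$ recovers Theorem~1 of~\cite{ydk} without its assumption on $P$, and with a square-root rate in $W_1$ up to logarithms. For one-directional profiles the qualitative implication also follows from~\cite{eder,pammer}. The proof, including a counterexample for each profile that is not anchored, is in section S5.

\subsection*{Lipschitz Kernels on Unbounded Spaces}

In the linear case of Theorem~\ref{thm:explicit}(a), a direct coupling removes the logarithm and the compactness assumption, and works for every $p$.

\begin{theorem}\label{thm:linear}
Let $1\le p<\infty$, and let $P,Q$ be Markov laws with finite $p$-th moments on a product of $T$ Polish metric spaces with the maximum metric. Let $a,b$ be anchored profiles with entries in $\{0,1\}$ and $\max(a_t^\pm,b_t^\pm)=1$ throughout. Suppose that each kernel of $P$ with $a_t^\pm=1$, and each kernel of $Q$ with $b_t^\pm=1$, has a version that is $L$-Lipschitz in $W_p$ on the whole state space. Then
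\[
W_p(P,Q)\le 6T(2+L)(1+L)^{T-2}\,\delta_p(P,Q).
\]
\end{theorem}

This covers the hypotheses of~\cite{ydk}. The proof, in section S6, passes through laws assembled from the kernels of both chains. Intermediate laws of this kind also occur in~\cite{dp,ydk,bh}.

\section*{Summary and Discussion}

We have found the optimal exponent relating pair error to path error in $W_1$, for every choice of H\"older exponents for two Markov chains. The worst case is always the transmission of a single bit, and the exponent is computed by linear programming. Regularity in the two directions of time has a joint effect, which can be much stronger than the effect of either direction alone.

We do not claim that the power of the logarithm in Theorem~\ref{thm:main} is optimal. Our constants depend on $T$ even when the exponent does not. The optimal exponents for general profiles, with hypotheses and conclusion both measured in $W_p$ for $p>1$, are not determined here.

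\section*{Supplementary Information}

\subsection*{S1. Properties of Configurations}

We call an edge a left edge or a right edge according to its side of $c$. By~\eqref{eq:C1} and~\eqref{eq:C3}, every configuration satisfies
\begin{equation}\label{eq:side}
\begin{aligned}
y_1&\ge(1-x_c)_+&&\text{if $S$ contains a left edge},\\
y_T&\ge(1-x_c)_+&&\text{if $S$ contains a right edge}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:conf}
\begin{enumerate}[(i)]
\item Suppose that $y_s\ge y_t$ and $x_s+y_s-y_t\ge h_ex_t$ on all edges $e=(t,s)$ directed away from $c$, for some $h_e\in[0,1]$. Then for $t\ge c$,
\[
x_T+y_T-y_t\ge x_t\prod_{s=t}^{T-1}h_{(s,s+1)},
\]
and the mirror statement holds for $t\le c$.
\item Suppose that $(c,S,x,y)$ meets the definition of a configuration for $(a,b)$, except that the right side of~\eqref{eq:C3} is replaced by $1-\tau$ with $\tau\in[0,1]$. Then $V+\tau\ge\Gamma(a,b)$.
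\item We have $\Gamma(a,b)\ge\sigma(a)/(1+\sigma(a))$, and $\Gamma(a,b)=0$ if $a$ is not anchored.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use backward induction, starting from $t=T$. If the claim holds at $s=t+1$ with product $H\le1$, then
\[
x_T+y_T-y_t\ge Hx_s+y_s-y_t\ge H(x_s+y_s-y_t)\ge Hh_{(t,s)}x_t.
\]

(ii) If $\tau<1$, dividing $x$ and $y$ by $1-\tau$ gives a configuration. Thus $V\ge(1-\tau)\Gamma(a,b)$, which also holds for $\tau=1$. The claim follows from $\Gamma\le1$.

(iii) Part (i) gives $V\ge\sigma(a)x_c$, and~\eqref{eq:side} gives $V\ge1-x_c$. These imply the inequality. If $a$ is not anchored, there are interior nodes $i\le j$ with $a_i^-=a_j^+=0$. Then
\begin{equation}\label{eq:zero}
c=i,\qquad S=\{(i,i-1),(j,j+1)\},\qquad x_t=\mathbf 1_{\{i\le t\le j\}},\qquad y\equiv0
\end{equation}
is a configuration of value $0$.
\end{proof}

\subsection*{S2. Proof for Theorem~\ref{thm:main}: Upper Bound}

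We expand each path law into signed terms, indexed by one dyadic level per node. We then bound the difference of corresponding terms using a configuration built from those levels. We write $\|\cdot\|$ for the total variation norm of a signed measure, normalized to equal the $L^1$ norm of its density.

Let $U_1,\dots,U_T$ be independent and uniform on $[0,1)^d$, and independent of the chain. For an integer $k\ge0$, the \emph{label} of $X_t$ at level $k$ is
\[
Z_t^k=\big(U_t,\lfloor2^k(X_t+U_t)\rfloor\big)\in[0,1)^d\times\mathbb Z^d.
\]
Integrals over labels are taken with respect to Lebesgue measure times counting measure. A level-$k$ label $z=(u,j)$ defines the cell
\[
B^k(z)=\{v\in D:\lfloor2^k(v+u)\rfloor=j\},
\]
of diameter at most $2^{-k}$, and $Z_t^k$ has density $z\mapsto P(X_t\in B^k(z))$. For $m\le k$, a level-$k$ label $z$ determines a level-$m$ label $z|_m$. The cells of the labels with a given $z|_m$ partition $B^m(z|_m)$.

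With a common shift, two points $v,v'$ receive different level-$k$ labels with probability at most $d2^k|v-v'|$. Applying this to an optimal coupling shows that, for laws $\mu,\nu$ on $D$ or $D^2$ whose coordinates are labeled at levels at most $k$,
\begin{equation}\label{eq:label}
\|\text{label law of }\mu-\text{label law of }\nu\|\le4d\,2^kW_1(\mu,\nu).
\end{equation}
Let $P^{[m]}$ be the law of $(Z_1^m,\dots,Z_T^m)$ under $P$. The next lemma is the standard dyadic bound, whose proof we include.

\begin{lemma}\label{lem:dyadic}
$W_1(P,Q)\le\sum_{m\ge0}2^{-m}\|P^{[m]}-Q^{[m]}\|$.
\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz on $\mathbb R^{dT}$ with $f(0)=0$, and put $f_m=f(2^{-m}\lfloor2^m(X+U)\rfloor-U)$. Then $|f_0|\le1$, $|f_m-f_{m-1}|\le2^{-m}$, and $f_m\to f(X)$ uniformly. The variable $f_0$ is a function of the level-$0$ labels, and $f_m-f_{m-1}$ is a function of the level-$m$ labels. Summing the differences of expectations and using Kantorovich--Rubinstein duality proves the claim.
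\end{proof}

A \emph{level vector} is a vector $\mathbf k=(k_1,\dots,k_T)$ of nonnegative integers with $k_1=k_T=\min_tk_t$. We denote this minimum by $m=m(\mathbf k)$. Let $c=c(\mathbf k)$ be the first interior node at which $k_t$ is maximal, and direct the edges away from $c$. Let $\rho_t^P$ be the density of $Z_t^{k_t}$. For $e=(t,s)$, define
\begin{equation}\label{eq:H}
\begin{aligned}
H_e^P(z,w)={}&P\big(X_s\in B^{k_s}(w)\mid X_t\in B^{k_t}(z)\big)\\
&-\mathbf 1_{\{k_t>m\}}P\big(X_s\in B^{k_s}(w)\mid X_t\in B^{k_t-1}(z|_{k_t-1})\big).
\end{aligned}
\end{equation}
If the larger conditioning cell is null, the second conditional probability is defined to be zero. If $B^{k_t}(z)$ is null, the first is defined to equal the subtracted term, so that $H_e^P(z,\cdot)=0$. Each of the two terms is thus a subprobability density in $w$. Set
\[
\pi_{\mathbf k}^P(z_1,\dots,z_T)=\rho_c^P(z_c)\prod_{e=(t,s)}H_e^P(z_t,z_s).
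\]

\begin{lemma}\label{lem:expand}
For any two Markov laws $P,Q$ on $D^T$,
\[
W_1(P,Q)\le\sum_{\mathbf k}2^{-m(\mathbf k)}\|\pi_{\mathbf k}^P-\pi_{\mathbf k}^Q\|.
\]
\end{lemma}

\begin{proof}
Fix $m$ and work under $P$. The variables $Y_t=(X_t,U_t)$ form a Markov chain. Let $K_t$ be its transition operator from $L^2(Y_{t+1})$ to $L^2(Y_t)$. The adjoint $K_t^*$ is the backward transition operator. Let $E_t^k$ be conditional expectation given $Z_t^k$, acting on $L^2(Y_t)$. Put $\Delta_t^m=E_t^m$, and $\Delta_t^k=E_t^k-E_t^{k-1}$ for $k>m$. The $\sigma$-fields of the labels increase to that of $Y_t$. Hence the $\Delta_t^k$ are orthogonal projections whose sum over $k\ge m$ converges strongly to the identity.

Let $g_t$ be a bounded function of $Z_t^m$. Multiplication by $g_t$ commutes with every $\Delta_t^k$. By the Markov property and strong convergence,
\[
\mathbb E\prod_tg_t=\lim_{J\to\infty}\ \sum_{m\le k_2,\dots,k_{T-1}\le J}
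\big\langle g_1,K_1g_2\Delta_2^{k_2}K_2\cdots g_{T-1}\Delta_{T-1}^{k_{T-1}}K_{T-1}g_T\big\rangle.
\]
Consider one term and its node $c=c(\mathbf k)$. Taking adjoints of the operators to the left of $c$, and using $(\Delta_c^{k_c})^2=\Delta_c^{k_c}$, we write the term as
\[
\mathbb E\Big[g_c\cdot\big(\Delta_c^{k_c}K_{c-1}^*g_{c-1}\cdots\Delta_2^{k_2}K_1^*g_1\big)\cdot
\big(\Delta_c^{k_c}K_cg_{c+1}\cdots\Delta_{T-1}^{k_{T-1}}K_{T-1}g_T\big)\Big].
\]
For a directed edge $e=(t,s)$ and a bounded function $\psi$, independence of the shifts gives
\[
\Delta_t^{k_t}\,\mathbb E[\psi(Z_s^{k_s})\mid Y_t]=\int H_e^P(Z_t^{k_t},w)\psi(w)\,dw.
\]
Applying this from the two ends toward $c$ shows that the term equals $\int\prod_tg_t(z_t|_m)\,\pi_{\mathbf k}^P(z)\,dz$.

The same holds for $Q$. We may assume that the series in the statement is finite. Then the images of $\pi_{\mathbf k}^P-\pi_{\mathbf k}^Q$ under $z\mapsto(z_t|_m)_t$ are summable in norm over $\{\mathbf k:m(\mathbf k)=m\}$. Their sum agrees with $P^{[m]}-Q^{[m]}$ on product functions, so it equals this measure. The claim follows from Lemma~\ref{lem:dyadic}.
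\end{proof}

\begin{lemma}\label{lem:edge}
Let $P\in\cM(a)$ and $\delta_1(P,Q)\le\eps$. For each level vector and each directed edge $e=(t,s)$,
\begin{align}
\sup_z\int|H_e^P(z,w)|\,dw&\le C\,2^{-(a_ek_t-k_s)_+},\label{eq:row}\\
\int\rho_t^P(z)|H_e^P(z,w)|\,dz&\le2\rho_s^P(w),\label{eq:col}\\
\iint\rho_t^P(z)|H_e^P-H_e^Q|(z,w)\,dz\,dw&\le C\eps\,2^{\max(k_t,k_s)}.\label{eq:diff}
\end{align}
\end{lemma}

\begin{proof}
The integral in~\eqref{eq:row} is at most $2$. This suffices if $k_t=m$, because then $a_ek_t\le k_s$. Suppose that $k_t>m$ and $\rho_t^P(z)>0$. The two conditional laws of $X_s$ in~\eqref{eq:H} are mixtures of $P^{X_s|X_t=v}$ over points $v$ in one cell of diameter at most $2^{1-k_t}$. By~\eqref{eq:holder}, their $W_1$ distance is at most $2L\,2^{-a_ek_t}$. Then~\eqref{eq:label} bounds the integral by $8dL\,2^{k_s-a_ek_t}$, which proves~\eqref{eq:row}.

Each conditional probability in~\eqref{eq:H} integrates against $\rho_t^P(z)\,dz$ to $\rho_s^P(w)$. This proves~\eqref{eq:col}.

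For~\eqref{eq:diff}, write $\rho(z,w)$, $\rho(z)$ and $\rho(w|z)$ for the joint, marginal and conditional densities of $(Z_t^{k_t},Z_s^{k_s})$, with the above convention on null cells. Then
\[
\rho^P(z)\big(\rho^P(w|z)-\rho^Q(w|z)\big)=\rho^P(z,w)-\rho^Q(z,w)+\big(\rho^Q(z)-\rho^P(z)\big)\rho^Q(w|z).
\]
By~\eqref{eq:label}, the $L^1$ norm of the right side is at most $8d\eps\,2^{\max(k_t,k_s)}$. If $k_t>m$, the same argument at level $k_t-1$ handles the second term of~\eqref{eq:H}.
\end{proof}

The next lemma connects the expansion to the linear programs.

\begin{lemma}\label{lem:term}
Let $P\in\cM(a)$, $Q\in\cM(b)$ and $\delta_1(P,Q)\le\eps$, where $0<\eps\le1/2$. For every level vector,
\begin{align}
2^{-m}\|\pi_{\mathbf k}^P\|&\le C\,2^{-\sigma(a)k_c},\label{eq:tail}\\
\|\pi_{\mathbf k}^P-\pi_{\mathbf k}^Q\|&\le C\eps\,2^{k_c},\label{eq:crude}\\
2^{-m}\|\pi_{\mathbf k}^P-\pi_{\mathbf k}^Q\|&\le C\eps^{\gamma(a,b)}.\label{eq:sharp}
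\end{align}
\end{lemma}

\begin{proof}
Integrating from the two ends toward $c$ with~\eqref{eq:row} gives
\[
\|\pi_{\mathbf k}^P\|\le C\,2^{-\sum_{e=(t,s)}(a_ek_t-k_s)_+}.
\]
Apply Lemma~\ref{lem:conf}(i) with $x=\mathbf k$, $h_e=a_e$ and increments $y_s-y_t=(a_ek_t-k_s)_+$. It shows that $m$ plus the sum in the exponent is at least $\max(A_c^-,A_c^+)k_c$. This proves~\eqref{eq:tail}.

\emph{Step 1: the common part of two edges.} Let $M_e(z,w)$ be the median of the three numbers $0$, $H_e^P(z,w)$ and $H_e^Q(z,w)$, and put $R_e=H_e^P-M_e$. A median of three numbers lies between any two of them, so
\begin{equation}\label{eq:median}
|M_e|\le\min(|H_e^P|,|H_e^Q|),\qquad |R_e|\le\min(|H_e^P|,|H_e^P-H_e^Q|).
\end{equation}
We decompose
\begin{equation}\label{eq:three}
\begin{aligned}
\pi_{\mathbf k}^P-\pi_{\mathbf k}^Q={}&\rho_c^P\Big(\prod_eH_e^P-\prod_eM_e\Big)+(\rho_c^P-\rho_c^Q)\prod_eM_e\\
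&-\rho_c^Q\Big(\prod_eH_e^Q-\prod_eM_e\Big).
\end{aligned}
\end{equation}
The norm of the first term is at most $\sum_{S\ne\emptyset}I_S$, where
\[
I_S=\int\rho_c^P\prod_{e\in S}|R_e|\prod_{e\notin S}|M_e|.
\]

\emph{Step 2: two bounds on $I_S$.} Fix $S$, define $h_e$ as in~\eqref{eq:C2}, and put $\ell_e=(h_ek_t-k_s)_+$. By~\eqref{eq:median} and~\eqref{eq:row}, applied to both chains, the factor of $I_S$ on edge $e$ has integral at most $C2^{-\ell_e}$ in its second variable, uniformly in the first. Hence
\begin{equation}\label{eq:I1}
I_S\le C\,2^{-\sum_e\ell_e}.
\end{equation}
Next fix $e=(t,s)\in S$, and let $[c,s]$ be the set of edges between $c$ and $s$. Integrate out the edges outside $[c,s]$ in the same way. Bound the factor on $e$ by $|H_e^P-H_e^Q|$, and the factor on each other edge $f\in[c,s]$ by $|H_f^P|$. Applying~\eqref{eq:col} successively from $c$ to $t$, and then~\eqref{eq:diff}, gives
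\begin{equation}\label{eq:I2}
I_S\le C\eps\,2^{\max(k_t,k_s)}\,2^{-\sum_{f\notin[c,s]}\ell_f}.
\end{equation}

\emph{Step 3: passage to a configuration.} Put $N=\log_2(1/\eps)$ and
\[
x_t=\frac1N\max_{r\le t}k_r\quad(t\le c),\qquad x_t=\frac1N\max_{r\ge t}k_r\quad(t\ge c).
\]
The two definitions agree at $c$ because $k_c$ is maximal. The numbers $x_t$ are nonincreasing away from $c$, and $x_1=x_T=m/N$. For every edge $e=(t,s)$ we have $\max(k_t,k_s)\le Nx_t$, and
\[
\lambda_e:=(h_ex_t-x_s)_+\le\ell_e/N.
\]
Indeed, if $x_s=x_t$ then $\lambda_e=0$. If $x_s<x_t$, then $Nx_t=k_t$ and $Nx_s\ge k_s$.

Define $y_s=\sum_{f\in[c,s]}\lambda_f$. Then~\eqref{eq:C1} and~\eqref{eq:C2} hold, and $\sum_f\lambda_f=y_1+y_T$. With $V=x_1+y_1+y_T$, the bounds~\eqref{eq:I1} and~\eqref{eq:I2} give
\[
2^{-m}I_S\le C\eps^V,\qquad 2^{-m}I_S\le C\eps^{V+1-x_t-y_s}\quad\text{for each }(t,s)\in S.
\]
Let $\tau=\max_{(t,s)\in S}(1-x_t-y_s)_+$. By Lemma~\ref{lem:conf}(ii),
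\[
2^{-m}I_S\le C\eps^{V+\tau}\le C\eps^{\Gamma(a,b)}.
\]

\emph{Step 4: the remaining terms.} Exchanging the chains bounds $2^{-m}$ times the norm of the third term of~\eqref{eq:three} by $C\eps^{\Gamma(b,a)}$. For the second term, define $\ell_e,\lambda_e,y,V$ as above with $h_e=\max(a_e,b_e)$ on every edge. By~\eqref{eq:label},
\[
\|\rho_c^P-\rho_c^Q\|\le\min(2,4d\eps2^{k_c})\le C\eps^{\tau},\qquad\tau=(1-x_c)_+.
\]
Thus $2^{-m}$ times the norm of the second term is at most $C\eps^{V+\tau}$. Lemma~\ref{lem:conf}(ii) applies with $S$ consisting of one edge leaving $c$, since placing an edge in $S$ only weakens~\eqref{eq:C2}. It gives $V+\tau\ge\Gamma(a,b)$. This proves~\eqref{eq:sharp}. Finally, \eqref{eq:crude} follows from~\eqref{eq:I2}, its counterpart for $Q$, and the first inequality of the last display.
\end{proof}

\begin{proof}[Proof of the upper bound]
If $\gamma=0$, the bound follows from $W_1\le1$. Otherwise $\sigma=\min(\sigma(a),\sigma(b))$ is positive by Lemma~\ref{lem:conf}(iii). At most $(j+1)^{T-1}$ level vectors have $k_c\le j$. Put $J=\lceil\sigma^{-1}\log_2(1/\eps)\rceil$. In Lemma~\ref{lem:expand}, use~\eqref{eq:sharp} when $k_c\le J$, and use~\eqref{eq:tail} for both chains otherwise. This gives
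\[
W_1(P,Q)\le C(J+1)^{T-1}\eps^\gamma+C\sum_{j>J}(j+1)^{T-1}2^{-\sigma j}\le C(J+1)^{T-1}(\eps^\gamma+\eps).
\]
Since $\gamma\le1$, this is the required bound.
\end{proof}

\subsection*{S3. Proof for Theorem~\ref{thm:main}: Lower Bound}

By symmetry, it suffices to show that $\Omega_{a,b}(\eps)\ge\eps^V/4$ for every configuration for $(a,b)$. We construct chains on $[0,1]$, identified with the first coordinate axis of $D$.

Put $r_t=\eps^{x_t}/2$. Node $t$ has two live states, $0$ and $r_t$, which encode the bits $0$ and $1$, and a dead state $1$. Under both laws, $X_c$ is live with a fair bit, and the two sides are generated independently given $X_c$. Along an edge $e=(t,s)$, the dead state goes to the dead state. A live state goes to a live state with probability $\eps^{y_s-y_t}$, and to the dead state otherwise. Under $P$ a surviving bit is unchanged. Under $Q$ it is unchanged if $e\notin S$, and replaced by an independent fair bit if $e\in S$. Both laws are Markov. Under each, $X_t$ is live with probability $\eps^{y_t}$, and its bit is then fair.

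\emph{Regularity.} Suppose that a kernel $K$ on $\{0,r_t,1\}$ satisfies $W_1(K(0),K(r_t))\le r_t^h$ with $h\in[0,1]$. Extend it to $[0,1]$ by linear interpolation of measures. It is then $h$-H\"older with constant $1$ on $[0,r_t]$ and $2$-Lipschitz on $[r_t,1]$, hence $h$-H\"older with constant $3$. It extends to $D$ as a function of the first coordinate. We therefore only need to compare the two live states.

For the outward kernel of $P$ on $e=(t,s)$, the distance is
\[
\eps^{y_s-y_t}r_s\le\tfrac12\eps^{h_ex_t}\le r_t^{h_e}
\]
by~\eqref{eq:C2}. The outward kernel of $Q$ is the same if $e\notin S$, and the distance is zero if $e\in S$. For the inward kernel from $s$ to $t$, the distance is at most $r_t\le r_s$ under either law, which is enough for every exponent. Thus $P\in\cM(a)$ and $Q\in\cM(b)$.

\emph{Pair error.} The pair laws agree on edges outside $S$. On $e=(t,s)\in S$, they agree on the event that $X_s$ is dead. On the complementary event we can couple them with the same $X_s$, moving $X_t$ by at most $r_t$. The cost is at most $\eps^{y_s}r_t\le\eps$ by~\eqref{eq:C3}.

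\emph{Path error.} Let $F$ be the event that $X_1$ and $X_T$ are both live and carry different bits. Then $P(F)=0$, and $Q(F)=\eps^{y_1+y_T}/2$ because $S$ is nonempty. Distinct possible values of $(X_1,X_T)$ are at distance at least $\min(r_1,r_T)$. Therefore
\[
W_1(P,Q)\ge\min(r_1,r_T)\,Q(F)=\eps^V/4.\qquad\qed
\]

\subsection*{S4. Proof for Theorem~\ref{thm:explicit}}

The criterion for $\gamma>0$ follows from Lemma~\ref{lem:conf}(iii). Below we repeatedly use~\eqref{eq:side} and Lemma~\ref{lem:conf}(i).

\emph{Part (a).} Here $\sigma(a)=\sigma(b)=1$, so $\gamma\ge1/2$. Suppose that $a_c^-=b_c^-=0$ for some $c$. Take $S=\{(c,c+1)\}$, $x_c=1/2$, all other $x_t=0$, and $y_t=\frac12\mathbf 1_{\{t>c\}}$. This configuration has value $1/2$. The case $a_c^+=b_c^+=0$ is its mirror image.

Now suppose that there is no such common zero, and consider a configuration for $(a,b)$. By reflection we may assume $A_c^+=1$. If $S$ contains a left edge, then $V\ge(x_T+y_T)+y_1\ge x_c+(1-x_c)=1$. Otherwise $h_e=1$ on all left edges and $S$ contains a right edge, so $V\ge(x_1+y_1)+y_T\ge1$. The same argument applies to $(b,a)$.

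\emph{Part (b).} Put $\theta=\min(\alpha,\beta)^{T-2}$, and consider a configuration for $(a,b)$. Each side of $c$ has at most $T-2$ edges. If $S$ contains a left edge, then $x_T+y_T\ge\theta x_c$ and $y_1\ge(1-x_c)_+$. Otherwise $x_1+y_1\ge\theta x_c$ and $y_T\ge(1-x_c)_+$. In both cases $V\ge\theta$. The configuration
\[
c=2,\quad S=\{(2,1)\},\quad y\equiv0,\quad x_1=0,\quad x_t=\alpha^{t-2}\ \ (t\ge2)
\]
has value $\alpha^{T-2}$. By reflection, $\theta\le\Gamma(b,a)\le\beta^{T-2}$. Hence $\gamma=\theta$.

\emph{Part (c).} For either order of the profiles, $h_e\ge\alpha$ on all right edges, and $h_e=\beta$ on right edges outside $S$. If $S$ contains no right edge, then
\[
V\ge\beta^{T-2}x_c+(1-x_c)_+\ge\beta^{T-2}\ge\alpha\beta^{T-3}.
\]
Otherwise let $(t,s)$ be its last right edge. Since $s\ge3$, we have $V\ge\beta^{T-3}x_s+y_s$. By~\eqref{eq:C2} and~\eqref{eq:C3}, $x_s+y_s\ge\alpha x_t\ge\alpha(1-y_s)$. Thus $x_s+(1+\alpha)y_s\ge\alpha$, and $V\ge\alpha\min\{\beta^{T-3},1/(1+\alpha)\}$.

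To attain the two values, take $c=2$, $S=\{(2,3)\}$ and $x_1=y_1=0$. For the first, let $y\equiv0$, $x_2=1$, and $x_t=\alpha\beta^{t-3}$ for $t\ge3$. For the second, let $x_2=1/(1+\alpha)$, and let $x_t=0$ and $y_t=\alpha/(1+\alpha)$ for $t\ge3$.

\emph{Part (d).} Put $\kappa=2\sin(\varphi/2)=\sqrt{1-\alpha}$ and
\[
\xi_j=\frac{\cos((j+\frac12)\varphi)}{\cos(\varphi/2)},\qquad
G_j=\xi_{j-1}-\xi_j=2\tan(\varphi/2)\sin j\varphi,\qquad
G_*=\frac{\sin\varphi}{\sin n\varphi}.
\]
Since $(2n-1)\varphi\le\pi<(2n+1)\varphi$, we have $1=\xi_{-1}=\xi_0\ge\dots\ge\xi_{n-1}\ge0$, and
\begin{equation}\label{eq:G}
0=G_0\le G_1\le\dots\le G_{n-1}\le G_*\le\kappa.
\end{equation}
Here $G_{n-1}\le G_*$ follows from
\[
2\sin((n-1)\varphi)\sin n\varphi=\cos\varphi-\cos((2n-1)\varphi)\le2\cos^2(\varphi/2),
\]
and $G_*\le\kappa$ follows from $|n\varphi-\pi/2|\le\varphi/2$. We must show that $1-\gamma$ equals $G_{T-2}$ if $T-2<n$, and $G_*$ otherwise.

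Every configuration for $(b,a)$ has $V\ge x_c+\max(y_1,y_T)\ge1$. As in part (a), a configuration for $(a,b)$ also has $V\ge1$ if $S$ contains no left edge. So consider a configuration for $(a,b)$ in which $S$ contains a left edge. Let $t_1<\dots<t_J$ be the starting nodes of the right edges in $S$, where $0\le J\le T-2$, and put $t_{J+1}=T$. Define
\[
u_j=x_{t_j},\qquad w_j=1-x_{t_j}-y_{t_j}.
\]
Then $1-V\le w_{J+1}-(1-x_c)_+$. Along a right edge outside $S$, the sum $x+y$ does not decrease. Together with \eqref{eq:C1}--\eqref{eq:C3}, this gives $u_1\le x_c$, $w_1\le1-x_c$, $u_j+w_j\le1$, and
\[
w_{j+1}\le w_j+\kappa^2u_j,\qquad u_{j+1}+w_{j+1}\le u_j\qquad(1\le j\le J).
\]
Let $F_j(\psi)=w_j\cos\psi+\kappa u_j\sin(\psi+\varphi/2)$. For $-\varphi/2\le\psi\le\pi/2-\varphi$, both $\cos(\psi+\varphi)$ and $\sin(\psi+\varphi/2)$ are nonnegative. Therefore
\begin{equation}\label{eq:rotate}
\begin{aligned}
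F_{j+1}(\psi)&=w_{j+1}\cos(\psi+\varphi)+\kappa(u_{j+1}+w_{j+1})\sin(\psi+\varphi/2)\\
&\le w_j\cos(\psi+\varphi)+\kappa u_j\big(\kappa\cos(\psi+\varphi)+\sin(\psi+\varphi/2)\big)\\
&=F_j(\psi+\varphi).
\end{aligned}
\end{equation}

If $J<n$, apply~\eqref{eq:rotate} $J$ times, starting from $F_{J+1}(-\varphi/2)$. After division by $\cos(\varphi/2)$ we obtain
\[
w_{J+1}\le w_1\xi_{J-1}+u_1G_J\le(1-x_c)\xi_{J-1}+x_cG_J=G_J+(1-x_c)\xi_J.
\]
Since $0\le\xi_J\le1$, it follows that $1-V\le G_J$. If $J\ge n$, apply~\eqref{eq:rotate} $n-1$ times, starting from $\psi=\pi/2-n\varphi$. With $i=J+2-n$,
\[
w_{J+1}\sin n\varphi\le F_{J+1}(\pi/2-n\varphi)\le F_i(\pi/2-\varphi)=(u_i+w_i)\sin\varphi\le\sin\varphi.
\]
Thus $1-V\le G_*$. In view of~\eqref{eq:G}, this proves the required lower bound on $\gamma$.

For the reverse bound, let $J=\min(T-2,n)$ and $\eta_{-1}=1$. For $0\le j\le J$, put
\[
\eta_j=\xi_j\quad\text{if }J<n,\qquad
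\eta_j=\frac{\sin((n-j)\varphi)}{\sin n\varphi}\quad\text{if }J=n.
\]
The sequence is nonnegative and nonincreasing, with $\eta_0=1$, and
\begin{equation}\label{eq:rec}
\eta_{j+1}+\eta_{j-1}\ge(1+\alpha)\eta_j\qquad(0\le j<J).
\end{equation}
This is an identity except when $J=n$ and $j=0$. In that case it reads $\sin n\varphi\ge\sin((n+1)\varphi)$, which holds by the choice of $n$.

Take $c=2$ and $x_1=y_1=0$, and let $S$ consist of $(2,1)$ and the first $J$ right edges. Set
\[
x_{2+j}=\eta_j,\qquad y_{2+j}=1-\eta_{j-1}\qquad(0\le j\le J),
\]
and keep $x$ and $y$ constant after node $2+J$. Condition~\eqref{eq:C2} follows from~\eqref{eq:rec}, and~\eqref{eq:C3} holds with equality. The value is $1-(\eta_{J-1}-\eta_J)$, which equals $1-G_{T-2}$ or $1-G_*$ as required. The bound $\gamma\ge1-\sqrt{1-\alpha}$ follows from~\eqref{eq:G}.\qed

\subsection*{S5. Proof for Theorem~\ref{thm:limit} and a Counterexample}

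On a space of diameter one, $W_1\le W_p\le W_1^{1/p}$, so we may take $p=1$.

Suppose that $a$ is anchored. Every Markov law belongs to $\cM(0,0)$, so~\eqref{eq:crude} gives $\|\pi_{\mathbf k}^{P_n}-\pi_{\mathbf k}^P\|\to0$ for each $\mathbf k$. The bound~\eqref{eq:tail} holds uniformly for the $P_n$, and hence also for $P$. Its right side is summable over $\mathbf k$. Lemma~\ref{lem:expand} and dominated convergence give $W_1(P_n,P)\to0$. If $\delta_1(P_n,P)\le\eps$, then $\delta_1(P_n,P_j)\le2\eps$ for all large $j$, and
\[
W_1(P_n,P)=\lim_{j\to\infty}W_1(P_n,P_j)\le\Omega_{a,a}(2\eps).
\]

Suppose now that $a$ is not anchored, and take $i\le j$ as in~\eqref{eq:zero}. Let $B,B'$ be independent fair bits. For $n\ge2$, let $P_n$ be the law of the chain with $X_t=B/(2n)$ for $i\le t\le j$ and $X_t=B/2$ otherwise. This is the first chain of section S3 for the configuration~\eqref{eq:zero} with $\eps=1/n$, so $P_n\in\cM(a)$. Let $P$ be the Markov law with $X_t=B/2$ for $t<i$, $X_t=0$ for $i\le t\le j$, and $X_t=B'/2$ for $t>j$. Then $\delta_1(P_n,P)\le1/(2n)$. However, $\mathbb E|X_1-X_T|$ is $0$ under $P_n$ and $1/4$ under $P$. Hence (ii) fails.\qed

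\subsection*{S6. Proof for Theorem~\ref{thm:linear}}

Write $\delta=\delta_p(P,Q)$, and call a kernel of $P$ or $Q$ \emph{available} if its exponent is $1$. By assumption, each interior node has an available forward kernel and an available backward kernel. Let $\mu\otimes K$ denote the law obtained by adjoining a coordinate with the kernel $K$. For available $K$,
\begin{equation}\label{eq:adjoin}
W_p(\mu\otimes K,\nu\otimes K)\le(1+L)W_p(\mu,\nu).
\end{equation}
To see this, couple $\mu$ and $\nu$ optimally, couple the new coordinates optimally given the old ones, and use Minkowski's inequality. Optimal couplings can be chosen measurably in the marginals~\cite[Corollary~5.22]{villani}. If $K$ is an available kernel from $t$ to $s=t\pm1$, belonging to either chain, then~\eqref{eq:adjoin} and the triangle inequality give
\begin{equation}\label{eq:pair}
W_p\big(P^{X_t}\otimes K,P^{(X_t,X_s)}\big)\le(2+L)\delta.
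\end{equation}

An \emph{assembly with root $r$}, for $1\le r<T$, is a path law obtained from $P^{X_{r:r+1}}$ by applying available backward kernels at the nodes $r,\dots,2$ and available forward kernels at the nodes $r+1,\dots,T-1$. The law $P$ is an assembly. Indeed, let $r$ be the last interior node with $a_r^+=0$, or $r=1$ if there is none. In the former case $A_r^-=1$, since $a$ is anchored. Define $r'$ in the same way for $b$. By~\eqref{eq:adjoin}, $Q$ is within $(1+L)^{T-2}\delta$ of the assembly $Q'$ that has root $r'$ and uses only kernels of $Q$.

Consider two assemblies with roots $t-1$ and $t$ that use the same kernels at all nodes other than $t$. The first uses a forward kernel $K^+$ at $t$, and the second a backward kernel $K^-$. Compare each with the law obtained from $P^{X_t}$ by applying $K^-$, $K^+$ and the common kernels. By~\eqref{eq:pair} and $T-2$ applications of~\eqref{eq:adjoin}, the two assemblies are within $2(2+L)(1+L)^{T-2}\delta$ of each other. We can therefore move the root one step in either direction at this cost, choosing the new kernel freely among the available ones.

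Starting from $P$, move the root to $1$. Then move it to $T-1$, choosing the backward kernel of $Q$ whenever it is available. Finally move it back to $r'$, choosing the forward kernels of $Q$. This produces $Q'$ in at most $3(T-2)$ steps. Adding the errors proves the theorem.\qed

\end{document}
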